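\documentclass[preprint,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle#1\rangle}
\begin{document}

\title{Large level spacings in the power-law plasma model: a charging argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aronov, Kravtsov and Lerner modelled the levels near the Anderson transition by a one-dimensional gas with the repulsion $a|x|^{-\gamma}$, $0<\gamma<1$. For this gas of $N$ levels we prove their law $\ln P(s)\sim-\beta As^{2-\gamma}$ throughout the range $1\ll s\ll N$, with an explicit $A$ that depends only on $a$ and $\gamma$. The temperature is arbitrary. The confining potential may have any continuous profile that grows faster than a logarithm, provided the limiting density is continuous and normalized to one at the point of observation. The gap is opened gradually by an external potential, so that no integral equation has to be solved, and no mean-field approximation is made. The same argument gives their relation between the interaction and the two-level correlation function, understood as the large-scale response of the density.
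\end{abstract}

\maketitle

The levels of a disordered metal obey random-matrix statistics, and those of an Anderson insulator obey Poisson statistics. The two are distinguished by the tail of $P(s)$, the distribution of the distance between neighbouring levels in units of the mean spacing. This tail is Gaussian in the metal and exponential in the insulator.

For the transition itself, Shklovskii {\em et al.}\ \cite{Sh} proposed a third distribution with an exponential tail. Aronov, Kravtsov and Lerner \cite{AKL} reached a different conclusion. They started from the two-level correlation function of Ref.~\cite{KLAA},
\begin{equation}\label{R}
R(x,x')\simeq-c\beta^{-1}|x-x'|^{\gamma-2},\qquad 0<\gamma<1,
\end{equation}
and represented the levels by a plasma of Dyson's type \cite{Dy} with the repulsion
\begin{equation}\label{f}
f(x)=a|x|^{-\gamma},\qquad ac=\frac{1-\gamma}{2\pi}\cot\frac{\pi\gamma}{2}.
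\end{equation}
They found $\ln P(s)\simeq-\beta As^{2-\gamma}$, whatever the confinement. Their derivation replaces the gas by a continuous fluid and compares the fluid with and without a gap. It connects (\ref{R}) with (\ref{f}) by solving a singular integral equation on the whole band. The model was developed further in Ref.~\cite{KL}. Later work \cite{CKL} casts doubt on whether it describes the transition, and our statements concern the plasma only.

For logarithmic repulsion, the large-gap law at every temperature was proved by Valk\'o and Vir\'ag \cite{VV}. For the repulsion (\ref{f}) on a circle, Boursier \cite{B} has obtained rigidity, the number variance, the decay of gap correlations and an exponential bound on the spacing. Peilen and Serfaty \cite{PS} have proved local laws in a confining potential. We use none of these results, and we know of no earlier proof of the law of Ref.~\cite{AKL} for the gas itself.

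In this Letter we prove that
\begin{equation}\label{main}
\ln P(s)=-\bigl(\beta A+o(1)\bigr)s^{2-\gamma},\qquad
A=\frac{a\sin(\pi\gamma/2)}{1-\gamma}\,
\frac{\Gamma\bigl(\frac{3-\gamma}{2}\bigr)^2}{\Gamma(3-\gamma)},
\end{equation}
under the assumptions stated below. The idea is to switch on a potential that lowers the density uniformly across the future gap, and to compute the work done. At the level of the fluid approximation this is the single integral (\ref{work}). Most of the text serves to remove that approximation, which Ref.~\cite{AKL} takes for granted. For this purpose we use Jensen's inequality, a monotonicity of the ordered gas, and a maximum principle.

The plasma consists of $N$ levels with the weight $e^{-\beta{\cal H}}$, where
\begin{equation}\label{H}
{\cal H}=\sum_{i<j}f(x_i-x_j)+\sum_iV(x_i),\qquad V(x)=N^{1-\gamma}v(x/N).
\end{equation}
We fix $a,\beta>0$, $0<\gamma<1$ and a continuous $v$ with $v(x)/\ln|x|\to\infty$ as $|x|\to\infty$. The scaling of $V$ keeps the spacing of order one. We quote the standard description of the gas on the scale of the whole band (Ref.~\cite{CGZ}, Theorems 1.1 and 1.2):
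\begin{itemize}
\item The functional $\frac12\iint f(x-y)\,d\mu\,d\mu+\int v\,d\mu$ has a unique minimizing probability measure $\mu$, and $f*\mu+v$ is constant on its support.
\item For each weak neighbourhood of $\mu$ there is $b>0$ such that, for large $N$, the measure $N^{-1}\sum_i\delta_{x_i/N}$ lies outside it with probability at most $\exp(-bN^{2-\gamma})$.
\end{itemize}
These facts give no information on scales $o(N)$. We assume that $\mu$ has a density near the origin which is continuous at $0$ and equals $1$ there. Thus the origin is in the bulk, and the local mean spacing is the unit of length. Let $\mu_N$ be $\mu$ stretched by the factor $N$ and given mass $N$. After adding a constant to $v$, we have $V=-f*\mu_N$ on an interval of length proportional to $N$ around the origin.

To {\em pin} a level at $y$ means to replace a gas of $n$ levels in a potential $W$ by the gas of $n-1$ levels in $W+f(\cdot-y)$. This is conditioning on a level at $y$. We also allow $y=\infty$, which just deletes a level. Densities and sums refer to the unpinned levels. The spacing distribution $P(s)$ is the probability density of the first positive level when a level is pinned at $0$.

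With $c$ defined by (\ref{f}), put
\begin{equation}\label{Lam}
\Lambda\varphi(x)=c\int\frac{\varphi(x)-\varphi(y)}{|x-y|^{2-\gamma}}\,dy .
\end{equation}
Convolution with $f$ and the operator $\Lambda$ have the Fourier multipliers
\[
2a\Gamma(1-\gamma)\sin\frac{\pi\gamma}{2}\,|k|^{\gamma-1}
\qquad\text{and}\qquad
\frac{2c\,\Gamma(\gamma)}{1-\gamma}\sin\frac{\pi\gamma}{2}\,|k|^{1-\gamma}.
\]
By (\ref{f}) their product is $1$. Hence $f*\Lambda\varphi=\Lambda(f*\varphi)=\varphi$ for $\varphi\in C_c^\infty$. For such $\varphi$ we also have $\Lambda\varphi(x)=O((1+|x|)^{\gamma-2})$.

\medskip
\noindent{\bf Theorem.} {\em Under the assumptions above, let $s\to\infty$ and $s/N\to0$.

{\rm(i)} Equation~(\ref{main}) holds. It also holds with $P(s)$ replaced by the probability that $(0,s)$ is empty.

{\rm(ii)} Fix $\varphi\in C_c^\infty$ with $\sup\Lambda\varphi<1$. Add $\Phi(x)=s^{1-\gamma}\varphi(x/s)$ to $V$, pin a fixed number of levels anywhere, and let $\rho$ be the mean density. There are $\delta,C>0$ such that eventually $\rho\le C$ on $[-\delta N,\delta N]$, and $\rho\ge1/C$ at the points of this interval at distance at least $1$ from the pins. Moreover,
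\begin{equation}\label{resp}
\rho(sx)\longrightarrow1-\Lambda\varphi(x)\qquad\text{weakly}.
\end{equation}

{\rm(iii)} For the same $\varphi$ and any $\psi\in C_c^\infty$, the covariance ${\rm Cov}_t$ in the potential $V+t\Phi$ satisfies}
\begin{equation}\label{cov}
\int_0^1{\rm Cov}_t\Bigl(\sum_j\psi(x_j/s),\sum_j\varphi(x_j/s)\Bigr)dt
=s^\gamma\Bigl(\beta^{-1}\!\int\psi\,\Lambda\varphi+o(1)\Bigr).
\end{equation}

The regime includes taking $N\to\infty$ first and $s\to\infty$ afterwards. For a fluid, (\ref{resp}) is immediate: the change of density screens the added potential, $f*\delta\rho=-\Phi$, and so $\delta\rho=-\Lambda\Phi$. We postpone its proof for the gas and first deduce the spacing law from it.

The potential that empties an interval uniformly is Getoor's function \cite{G},
\begin{equation}\label{u}
u(x)=\frac{\cos(\pi\gamma/2)}{\pi c}\,[x(1-x)]_+^{(1-\gamma)/2},
\qquad \Lambda u=1\ \text{on }(0,1),\qquad \tfrac12\!\int u=A .
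\end{equation}
The last equality is a beta integral. To check the middle one, put $\alpha=1-\gamma$ and take $|x|<1$. Integrate by parts in (\ref{Lam}), and substitute $x=\tanh\xi$, $y=\tanh(\xi\pm t)$ and $\sinh t=z\cosh\xi$:
\begin{align*}
c^{-1}\Lambda(1-x^2)_+^{\alpha/2}
&=\int_{-1}^1\frac{y\,{\rm sgn}(y-x)\,dy}{(1-y^2)^{1-\alpha/2}|y-x|^\alpha}\\
&=\cosh^\alpha\xi\int_0^\infty\frac{\tanh(\xi+t)-\tanh(\xi-t)}{\sinh^\alpha t}\,dt
=\int_0^\infty\frac{2z^\gamma\,dz}{1+z^2}=\frac{\pi}{\cos(\pi\gamma/2)} .
\end{align*}
Rescaling gives (\ref{u}). Outside $[0,1]$ we plainly have $\Lambda u\le0$. Also $\Lambda u\in L^1$, because $\|u-u(\cdot+y)\|_1\le C\min(|y|,1)$.

Fix $0<\varepsilon<1$. Shrink $u$ slightly about the point $1/2$, mollify it, and multiply it by a constant slightly below $1$. This gives a smooth $\varphi\ge0$, supported in $(0,1)$, with
\begin{equation}\label{phi}
\sup\Lambda\varphi<1,\qquad \|\varphi-u\|_\infty+\|\Lambda\varphi-\Lambda u\|_1\le\varepsilon .
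\end{equation}

Pin levels at $0$ and $s$, and let $E$ be the probability that $(0,s)$ is then empty. We have $P(s)=\rho^0(s)E$, where $\rho^0$ is the density with only the first pin. By (ii) with $\varphi=0$, the factor $\rho^0(s)$ lies between two positive constants. It therefore suffices to estimate $E$. The estimate works unchanged without the pins, which gives the second assertion of (i).

Let $M=\av{\exp[-\beta\sum_j\Phi(x_j)]}$, and let $\rho_t$ be the density when $t\Phi$ is added to the potential. Differentiating the free energy in $t$ and using (\ref{resp}), we obtain the work of charging:
\begin{equation}\label{work}
-\frac{\ln M}{\beta s^{2-\gamma}}
=\int_0^1\!dt\int\varphi(x)\rho_t(sx)\,dx
\longrightarrow\int\varphi-\frac12\int\varphi\,\Lambda\varphi=A+O(\varepsilon).
\end{equation}
Dominated convergence applies because the inner integral is nonnegative and decreases in $t$, its derivative being a negative multiple of a variance. Since $\Phi$ vanishes outside $(0,s)$, we have $E\le M$. This is the upper bound in (\ref{main}).

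For the lower bound we remove the few levels that $\Phi$ leaves in the gap. Put $\kappa(x)=(1+|x|)^{-1-\gamma}$. Let ${\cal G}$ be the event that $(0,s)$ contains at most $4\varepsilon s$ levels and that $\sum_j\kappa(x_j/s)\le C_0s$. In the presence of $\Phi$, Eqs.~(\ref{resp}) and (\ref{phi}) bound the mean number of levels in $(0,s)$ by $(\varepsilon+o(1))s$. The mean of the sum is $s[\int\kappa(1-\Lambda\varphi)+o(1)]$, since $\rho$ is bounded for $|x|\le\delta N$ and the remaining levels contribute $O(N(s/N)^{1+\gamma})=o(s)$. By Markov's inequality, ${\cal G}$ has probability at least $1/3$ in the presence of $\Phi$, for a suitable $C_0$ independent of $\varepsilon$. As $\Phi\ge0$, it follows that $\Pr({\cal G})\ge M/3$ without $\Phi$.

Take a configuration in ${\cal G}$ and move the levels in $(0,s)$ to independent uniform positions in $(s,2s)$. For $y\in(0,s)$, $z\in(s,2s)$ and all $x$,
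\[
\frac1s\int_s^{2s}\!f(z'-x)\,dz'-f(y-x)\le Cs^{-\gamma}\kappa(x/s),
\qquad |V(z)-V(y)|\le Cs^{1-\gamma}.
\]
The first bound follows from the integrability of $f$ near $0$ when $|x|\le4s$, and from the mean value theorem otherwise. The second follows from $V=-f*\mu_N$ and $\int|f(z-x)-f(y-x)|\,dx\le Cs^{1-\gamma}$; the part of $\mu_N$ at distances of order $N$ or more adds $O(sN^{-\gamma})$. A moved level has mean interaction at most $Cs^{-\gamma}$ with each other moved level and with each pin. The mean increase of ${\cal H}$ is thus at most $Cs^{1-\gamma}$ per moved level, and at most $C\varepsilon s^{2-\gamma}$ in all. Here $C$ is independent of $\varepsilon$.

Let $S$ be the set of labels of the levels in $(0,2s)$, and $T\subset S$ the set of those in $(0,s)$. Apply Jensen's inequality to the new positions and integrate over the old ones. The two intervals have equal length, so
\[
\Pr({\cal G},\,S=S_0,\,T=T_0)\le e^{C\beta\varepsilon s^{2-\gamma}}\Pr(S=S_0,\,T=\emptyset).
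\]
On ${\cal G}$ we have $|S|\le Cs$, so there are at most $2^{Cs}$ choices of $T_0$ for each $S_0$. Summing, we obtain
\begin{equation}\label{sand}
\tfrac13\,2^{-Cs}e^{-C\beta\varepsilon s^{2-\gamma}}M\le E\le M .
\end{equation}
Since $s=o(s^{2-\gamma})$ and $\varepsilon$ is arbitrary, (\ref{work}) and (\ref{sand}) prove (i).

We turn to (ii). Its proof rests on two facts about a gas of $n$ levels in any confining potential $W$, possibly including pins. Write $\rho$ for its density and $\rho^y$ for the density after a further level is pinned at $y\in\mathbb R\cup\{\infty\}$.

The first fact is that {\em pinning changes the mean number of levels in any interval by at most two.} Consequently, for smooth $g$ vanishing at infinity,
\begin{equation}\label{pin}
\Bigl|\int g\,(\rho-\rho^y)\Bigr|\le2\int|g'| .
\end{equation}
We use the Holley--Preston inequality \cite{HP}. It states that if two probability densities on $\mathbb R^k$ satisfy $p(\theta\wedge\theta')\,p'(\theta\vee\theta')\ge p(\theta)\,p'(\theta')$ for all $\theta,\theta'$, then every bounded increasing function has at least as large a mean under $p'$ as under $p$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. The monotonicity that convex repulsion gives to the ordered gas is also exploited in Ref.~\cite{B}.

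Close the line into a circle by $x=\tan\theta$, cut it at $y=\tan\theta_0$, and order the levels as $\theta_0<\theta_1<\dots<\theta_n<\theta_0+\pi$. The pair energy $F(\theta,\theta')=f(\tan\theta-\tan\theta')$ is continuous in the strip $0<\theta'-\theta<\pi$. Away from the poles of the tangent,
\[
\partial_\theta\partial_{\theta'}F=-f''(\tan\theta-\tan\theta')\sec^2\theta\,\sec^2\theta'<0 .
\]
Integrating over rectangles shows that passing from two ordered configurations to their minimum and maximum cannot increase the total pair energy. It preserves the order and the product of the one-level factors. Hence the law of $(\theta_2,\dots,\theta_n)$ given $\theta_1$ increases stochastically with $\theta_1$, and at $\theta_1=\theta_0$ it is the pinned gas. Likewise the law of $(\theta_1,\dots,\theta_{n-1})$ given $\theta_n$ increases with $\theta_n$, and at $\theta_n=\theta_0+\pi$ it is again the pinned gas. For an arc $I=(\theta_0,\theta)$ these two comparisons give
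\[
\rho^y(I)\le\rho(I)\le\rho^y(I)+1 .
\]
Any interval is a difference of two such arcs or the complement of such a difference. This proves the first fact.

The second fact is that {\em the density is bracketed by two mean-field expressions:} there is a constant $\lambda$ such that, wherever $W$ is finite,
\begin{equation}\label{J}
f*\rho^y(y)\le\lambda-W(y)-\beta^{-1}\ln\rho(y)\le f*\rho^\infty(y).
\end{equation}
Indeed, let $e^{\beta\lambda}=nZ_{n-1}/Z_n$, where $Z_n$ is the configuration integral, and let $U=\sum_{j<n}f(y-x_j)$. Denote averages in the two pinned gases by $\av{\cdot}_y$ and $\av{\cdot}_\infty$. Widom's insertion formula \cite{W}, which follows from the definition of $\rho$, reads
\[
\rho(y)\,e^{\beta(W(y)-\lambda)}=\av{e^{-\beta U}}_\infty=1/\av{e^{\beta U}}_y .
\]
Jensen's inequality, applied to each average, gives (\ref{J}).

By (\ref{pin}), the two sides of (\ref{J}) differ by a bounded amount once the singularity of $f$ is smoothed. We smooth it with a kernel that essentially lowers $f$. Averaging of this kind, followed by Jensen's inequality and a maximum principle, was used by Thoma \cite{T} to bound the density of Coulomb gases from above. The relocation argument leading to (\ref{sand}) is also in the spirit of his work.

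Return to the gas in (ii), and put $m=\mu_N-\Lambda\Phi$, noting that $\Lambda\Phi(x)=(\Lambda\varphi)(x/s)$. This signed measure has total variation $O(N)$. Write $L=\delta N$ and $J_k=[-kL,kL]$. Since $\sup\Lambda\varphi<1$, we can fix $\delta$ and $m_0>0$ so that
\begin{equation}\label{m}
V+\Phi=-f*m,\qquad m_0\le m\le C\qquad\text{on }J_{10}.
\end{equation}
From here on, constants may depend on $\varphi$ and on the number of pins.

Let $\chi_0$ be the probability density proportional to $(1+x^2)^{\gamma/2-1}$. The substitution $x=\tan\theta$ gives the classical identity
\[
f*\chi_0=g,\qquad g(x)=a(1+x^2)^{-\gamma/2}.
\]
Here $g\le f$, and $f-g$ is integrable and decays as $|x|^{-2-\gamma}$. To remain inside the bulk, we replace $\chi_0$ by the probability density $\chi=(\chi_0+b_N)\zeta(x/L)$. The cutoff $0\le\zeta\le1$ is smooth and even, equals $1$ on $[-\frac12,\frac12]$, and vanishes off $[-1,1]$. Normalization gives $0\le b_N=O(N^{\gamma-2})$. Thus $|\chi-\chi_0|\le C(N+|x|)^{\gamma-2}$, whence $|f*\chi-g|\le C/N$. The smoothed mean potential $h$ therefore satisfies
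\begin{equation}\label{h}
h\equiv\chi*f*(\rho-m)=g*(\rho-m)+O(1),\qquad \Lambda h=\chi*\rho-\chi*m .
\end{equation}

In the left inequality of (\ref{J}), discard the positive potential of the pins, replace $f*\rho^y$ by the smaller $g*\rho^y$, and use $f*m=g*m+O(1)$ on $J_9$. Convolve the right inequality with $\chi$ and use $\chi*\ln\rho\le\ln(\chi*\rho)$; each pin then contributes $O(1)$. In both cases (\ref{pin}) lets us replace the pinned density by $\rho$ at a bounded cost. The result is
\begin{equation}\label{PB}
C^{-1}\rho\le e^{\beta(\lambda-h)}\le C\,\chi*\rho\qquad\text{on }J_9 .
\end{equation}
By (\ref{Lam}) and (\ref{h}), the smoothed density cannot exceed $\chi*m$ at a global minimum of $h$, and cannot fall below it at a global maximum. Together with (\ref{PB}), this will hold $h$ within a constant of $\lambda$. To keep the extrema inside the bulk we need three crude bounds:
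\begin{equation}\label{crude}
\begin{gathered}
\int|h(x)|\,(N+|x|)^{\gamma-2}dx\to0,\qquad h\ge-o(N^{1-\gamma})\ \text{on }J_8,\\
h\le o(N^{1-\gamma})\ \text{on }J_4\quad\text{if }\rho\le C\text{ on }J_6 .
\end{gathered}
\end{equation}

To obtain them, divide positions and masses by $N$. Then $m$ tends weakly to $\mu$, and so does $\rho$. The latter follows from the quoted result, because $\Phi$ changes ${\cal H}$ by $o(N^{2-\gamma})$ and the pins change the mean counts by $O(1)$. In these variables split $f$ into $\min(f,K)$ and a nonnegative remainder. For fixed $K$ the first part is bounded and Lipschitz, so its convolution with $\rho-m$ tends to zero uniformly. The support and the $L^1$ norm of the remainder shrink to zero as $K\to\infty$. Its convolutions with $\rho$ and $m$ are therefore small in $L^1$, and uniformly small wherever the density in question is bounded nearby. Convolving with $\chi$ and undoing the scaling gives (\ref{crude}).

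The maximum principle now takes the following form. {\em Let $w=\pm h$, and suppose that $w\le o(N^{1-\gamma})$ on $J_{k+2}$. Then there is $y\in J_{k+1}$ with $w(y)\ge\max_{J_k}w$ and $\Lambda w(y)\ge-o(1)$.}

To see this, fix a smooth $0\le\omega\le1$ equal to $1$ on $[-k,k]$ and to $0$ off $(-k-1,k+1)$. Let $y$ maximize $w^*=w+\tau N^{1-\gamma}\omega(x/L)$ on $J_{k+2}$. Then $w(y)\ge\max_{J_k}w$. By the first bound in (\ref{crude}), $\max_{J_k}w\ge-o(N^{1-\gamma})$. So if $\tau\to0$ slowly enough, $w^*(y)$ exceeds both $0$ and $\max_{J_{k+2}}w$, which forces $y\in J_{k+1}$. Hence
\[
\Lambda w^*(y)\ge-c\int_{x\notin J_{k+2}}|h(x)|\,|x-y|^{\gamma-2}dx=-o(1),
\]
while $\Lambda w^*-\Lambda w=O(\tau)$. This proves the principle.

Apply it first to $w=-h$ with $k=6$. At the resulting point, (\ref{h}) gives $\chi*\rho(y)\le C$, so $h(y)\ge\lambda-C$ by the right half of (\ref{PB}). Thus $h\ge\lambda-C$ on $J_6$, and the left half gives $\rho\le C$ on $J_6$.

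We may now apply it to $w=h$ with $k=2$. This time $\chi*\rho(y)\ge m_0-o(1)$. Since $\rho\le C$ on $J_6$ and $\chi\le C(1+|x|)^{\gamma-2}$, some point $y'$ within a bounded distance of $y$ has $\rho(y')\ge m_0/2$. By (\ref{PB}), $h(y')\le\lambda+C$. Moreover $h(y)=h(y')+O(1)$ by (\ref{h}), because $|g'|\le C(1+|x|)^{-1-\gamma}$ makes $g'*(\rho-m)$ bounded on $J_4$. We conclude that
\begin{equation}\label{screen}
|h-\lambda|\le C\qquad\text{on }J_2 .
\end{equation}
The gas thus obeys the mean-field equation up to a bounded error, whereas the applied potential is of order $s^{1-\gamma}$.

The upper bound on the density holds for any fixed number of pins, so it also holds for $\rho^\infty$. Hence $f*\rho^\infty=g*\rho+O(1)$ on $J_2$. At distance at least $1$ from the pins, the right inequality in (\ref{J}) now gives $\beta^{-1}\ln\rho\ge\lambda-h-C\ge-C$. This is the lower bound in (ii).

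To prove (\ref{resp}), take $\psi\in C_c^\infty$ and put $\psi_s(x)=\psi(x/s)$. Since $\Lambda$ is symmetric and annihilates constants,
\[
\int(\chi*\psi_s)(\rho-m)=\int(h-\lambda)\,\Lambda\psi_s,\qquad
|\Lambda\psi_s(x)|\le Cs\,(s+|x|)^{\gamma-2}.
\]
On the right, $J_2$ contributes $O(s^\gamma)$ by (\ref{screen}). Its complement contributes $o(s)$ by (\ref{crude}), since (\ref{crude}) and (\ref{screen}) imply $\lambda=o(N^{1-\gamma})$. On the left, $\chi*\psi_s$ is supported in $J_2$, where $\rho-m$ is bounded, and
\[
\|\chi*\psi_s-\psi_s\|_1\le C\int\chi(y)\min(|y|,s)\,dy=O(s^\gamma).
\]
Therefore $\int\psi_s\rho=\int\psi_sm+o(s)=s\int\psi\,(1-\Lambda\varphi)+o(s)$. This completes the proof of (ii).

Finally, we connect the interaction with the correlation function. The derivative of $\int\psi_s\rho_t$ in $t$ equals $-\beta s^{1-\gamma}$ times the covariance in (\ref{cov}). Integrating it and using (\ref{resp}) at $t=0$ and $t=1$ proves (iii). When $\psi$ and $\varphi$ have disjoint supports, the main term of (\ref{cov}) is
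\[
-\frac c\beta\iint\psi(x/s)\,\varphi(x'/s)\,|x-x'|^{\gamma-2}\,dx\,dx' .
\]
This is the correlation function (\ref{R}), with $a$ and $c$ related by (\ref{f}). It is obtained in the sense used in Ref.~\cite{AKL}, namely as Beenakker's response kernel $-\beta^{-1}\delta\rho(x)/\delta V(x')$ \cite{Be} of the large-scale density. For the exact covariance, the statement is smoothed on the scale $s$ and averaged over a perturbation $t\Phi$, where $\varphi$ may be as small as we please. We do not assert pointwise asymptotics of $R$.

The link noted in Ref.~\cite{AKL} between fluctuations of order $s^\gamma$ and a tail exponent $2-\gamma$ has a single source here. The same form $\int\varphi\Lambda\varphi$ gives the covariance (\ref{cov}) and the work (\ref{work}). As a check on the coefficient, put $a=1/\gamma$ and let $\gamma\to0$, so that $f-a\to-\ln|x|$. Then (\ref{main}) gives $A\to\pi^2/16$, the random-matrix value \cite{Dy,VV}.

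\end{document}
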